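# Exactness of the Implicit Smoothing Penalty for Optimization with Degenerate Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the penalty of Zhang, Sun, Zhu and Fang, which treats the smoothing parameter as a variable, is exact at a degenerate point of a program with complementarity constraints. First, we introduce central stationarity. Under a generalized linear independence condition, it lies between strong stationarity and B-stationarity, and it differs from both. Next, under that condition and for twice continuously differentiable data, we prove that the penalty is exact with quadratic growth if and only if the point is centrally stationary and a second-order inequality holds. Finally, we show that central stationarity can express the nonnegativity of an arbitrary form. Consequently, deciding exactness is complete for the universal theory of the reals, already for linear problems whose lower-level matrix is the identity. Moreover, no finite family of linear or semidefinite multiplier systems characterizes exactness in general.

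## Keywords

Mathematical Programs with Complementarity Constraints, Implicit Smoothing, Exact Penalty, Central Stationarity, Theory of the Reals

## 1. Introduction

Mathematical programs with complementarity constraints (MPCC) model decisions that are taken subject to an equilibrium (see [1]). We consider the problem

$$
\min\ f(x,y)\quad \text{s.t.}\quad g(x,y)\le 0,\quad 0\le G(x,y)\perp y\ge 0, \tag{1.1}
$$

where $f:\mathbb R^{n+m}\to\mathbb R$, $g:\mathbb R^{n+m}\to\mathbb R^p$ and $G:\mathbb R^{n+m}\to\mathbb R^m$. For $\mu\ge0$, the smoothed Fischer–Burmeister function [2], $\phi(a,b,\mu)=a+b-\sqrt{a^2+b^2+2\mu}$, satisfies

$$
\phi(a,b,\mu)=0\iff a\ge0,\ b\ge0,\ ab=\mu. \tag{1.2}
$$

Jiang and Ralph [3] treated $\mu$ as a variable. Zhang, Sun, Zhu and Fang [4] combined this idea with a one-sided penalty of Mayne–Polak type [5]. Their conjugate projection gradient method is applied to

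$$
\begin{aligned}
\min\quad&\theta_c=f(x,y)-c\sum_{j=1}^m\big(\phi(y_j,w_j,\mu)+w_j-G_j(x,y)\big)+c(e^\mu-1)\\
\text{s.t.}\quad&g(x,y)\le0,\quad w\le G(x,y),\quad \phi(y_j,w_j,\mu)\le0\ \ (1\le j\le m),\quad\mu\ge0 .
\end{aligned} \tag{1.3}
$$

The analysis in [4] assumes nondegeneracy, that is, $(y_j,G_j)\ne(0,0)$ for all $j$ at the limit point. Solutions of (1.1) often violate this assumption. We therefore ask: *which degenerate solutions of (1.1) are local minimizers of (1.3) for a finite $c$?*

Other penalties for (1.1) are well studied. Nonsmooth penalties that dominate the distance to the feasible set are exact at every local minimizer [1] [6]. The smooth penalty $f+c\,y^TG$ is governed by strong stationarity [7] [8]. General criteria for penalties with an additional variable are given in [9]. Problem (1.3) has a feature of its own. Raising $\mu$ moves a degenerate pair by order $\sqrt\mu$ at a penalty cost of order $\mu$, but it moves *all* degenerate pairs together.

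To our knowledge, the resulting stationarity condition has not been studied. We define it in Section 2. In Section 3, under a constraint qualification, we give necessary and sufficient conditions for exactness that differ only in the strictness of one inequality. In Section 4 we show that, even for linear data, exactness is as complicated as the nonnegativity of polynomials.

## 2. Preliminaries and Central Stationarity

Write $s=(x,y)$ and $z=(s,w)$, and let $X_1$ be the feasible set of (1.3). Fix a feasible point $s^*$ of (1.1), and denote

$$
\begin{gathered}
z^*=(s^*,G(s^*)),\qquad f^*=f(s^*),\qquad \nabla f=\nabla f(s^*),\\
J=\{i\mid g_i(s^*)=0\},\qquad I_0=\{j\mid y_j^*=G_j(s^*)=0\}.
\end{gathered}
$$

For $j\notin I_0$, let $h_j$ be the one of the two functions $y_j,G_j$ that vanishes at $s^*$. The following assumptions are in force in Sections 2 and 3.

**H 2.1.** The functions $f,g,G$ are twice continuously differentiable.

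**H 2.2.** For all $\alpha_j,\beta_j\ge0$ with $\alpha_j+\beta_j>0$, the following vectors are linearly independent:

$$
\nabla g_i(s^*)\ (i\in J),\qquad \nabla h_j(s^*)\ (j\notin I_0),\qquad \alpha_j\nabla y_j+\beta_j\nabla G_j(s^*)\ (j\in I_0).
$$

This is a generalized linear independence condition of the kind used in [3]. When $I_0=\emptyset$, it is the independence assumption of [4] at $(z^*,0)$. It holds, for example, if $J=\emptyset$ and $\nabla_yG(s^*)$ is a P-matrix.

Put $\tau=\sqrt\mu\ge0$. For $v=(v_g,v_h,(a_j,b_j)_{j\in I_0})$, define

$$
\begin{aligned}
F(s)&=\big(g_J(s),\,h(s),\,(y_j,G_j(s))_{j\in I_0}\big),& A&=F'(s^*),\\
\Psi(v,\tau)&=\big(v_g,\,v_h,\,(\phi(a_j,b_j,\tau^2))_{j\in I_0}\big),& Q&=\mathbb R_-^{J}\times\{0\}^m,\\
S_\tau&=\{s\mid\Psi(F(s),\tau)\in Q\},& K_\tau&=\{d\mid\Psi(Ad,\tau)\in Q\}.
\end{aligned}
$$

Then $F(s^*)=0$, and $S_0$ coincides near $s^*$ with the feasible set of (1.1). The map $\Psi$ is Lipschitz and positively homogeneous in $(v,\tau)$. In particular, $K_\tau=\tau K_1$ for $\tau>0$.

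**Definition 2.1.** The penalty is *exact* at $s^*$ if $(z^*,0)$ is a local minimizer of (1.3) for some $c>0$. It is *exact with quadratic growth* if, for some $c,\gamma>0$, we have $\theta_c\ge f^*+\gamma\|s-s^*\|^2$ on $X_1$ near $(z^*,0)$.

**Definition 2.2.** The point $s^*$ is *centrally stationary* if $\nabla f^Td\ge0$ for all $d\in K_1$. Explicitly, $K_1$ consists of the $d$ with

$$
\nabla g_i(s^*)^Td\le0\ \ (i\in J),\qquad \nabla h_j(s^*)^Td=0\ \ (j\notin I_0), \tag{2.1}
$$

$$
d_{y_j}>0,\qquad d_{y_j}\cdot\nabla G_j(s^*)^Td=1\quad(j\in I_0). \tag{2.2}
$$

For comparison (see [10]), $s^*$ is *B-stationary* if $\nabla f^Td\ge0$ on $K_0$. It is *strongly stationary* if $\nabla f^Td\ge0$ on the cone $K^S$ given by (2.1) and $d_{y_j}\ge0$, $\nabla G_j(s^*)^Td\ge0$ $(j\in I_0)$.

For $d\in K_0$, let $\Psi_d$ be the directional derivative of $\Psi$ at $(Ad,0)$. It is obtained from $\Psi$ by replacing $\phi(a_j,b_j,\tau^2)$ with $b_j$ when $d_{y_j}>0$, and with $a_j$ when $\nabla G_j(s^*)^Td>0$. Let $Q_d\supseteq Q$ be obtained by dropping the sign constraints for which $\nabla g_i(s^*)^Td<0$. Thus $\Psi_0=\Psi$ and $Q_0=Q$.

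**Lemma 2.1.** There is $\kappa>0$ with the following properties.

(1) For all $(s,\tau)$ near $(s^*,0)$, we have $\operatorname{dist}(s,S_\tau)\le\kappa\operatorname{dist}(\Psi(F(s),\tau),Q)$.

(2) For all $d\in K_0$, all $u,v$ and all $\tau\ge0$, there is $u'$ such that

$$
\Psi_d(Au'+v,\tau)\in Q_d,\qquad\|u'-u\|\le\kappa\operatorname{dist}(\Psi_d(Au+v,\tau),Q_d).
$$

*Proof.* Let $\mathcal D$ be the compact set of linear maps

$$
v\mapsto\big(v_g,v_h,(\alpha_ja_j+\beta_jb_j)_{j\in I_0}\big),\qquad(1-\alpha_j)^2+(1-\beta_j)^2\le1 .
$$

For $\tau>0$, the Jacobians of $\Psi$ and $\Psi_d$ with respect to $v$ belong to $\mathcal D$. By H 2.2 and compactness, there are $\kappa$ and a ball $N$ about $s^*$ such that $DF'(s)$ has full row rank and $\|(DF'(s))^+\|\le\kappa$ for all $D\in\mathcal D$ and $s\in N$. Here $B^+=B^T(BB^T)^{-1}$.

(1) Let $\tau>0$ and $\Gamma=\Psi(F(\cdot),\tau)$. Let $\Gamma(s)+b$ be the point of $Q$ nearest to $\Gamma(s)$. The solution of $\dot\xi=\Gamma'(\xi)^+b$, $\xi(0)=s$, has speed at most $\kappa\|b\|$ in $N$. For $(s,\tau)$ near $(s^*,0)$, the vector $b$ is small, so the solution stays in $N$ on $[0,1]$. Then $\Gamma(\xi(1))=\Gamma(s)+b\in Q$, which gives the bound. For $\tau=0$, take an accumulation point of these endpoints as $\tau\downarrow0$.

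(2) Apply the same argument to $\Gamma(u)=\Psi_d(Au+v,\tau)$. Here the bound on $\Gamma'(u)^+$ holds for every $u$. ∎

**Proposition 2.1.** (1) Strong stationarity implies central stationarity. Central stationarity implies $\nabla f^Td\ge0$ on $K_\tau$ for every $\tau\ge0$, and hence B-stationarity.

(2) The point $s^*$ is strongly stationary if and only if it is centrally stationary after every rescaling $G_j\mapsto\lambda_jG_j$ with $\lambda_j>0$.

*Proof.* (1) We have $K_1\subseteq K^S$, and $K_\tau=\tau K_1$ for $\tau>0$. By Lemma 2.1(2), each point of $K_0$ lies within $O(\tau)$ of $K_\tau$. The assertions follow.

(2) Rescaling does not change $K^S$, which gives necessity. Conversely, Lemma 2.1(2) provides some $d^0\in K_1$. For $d\in K^S$ and $\varepsilon>0$, the vector $d+\varepsilon d^0$ satisfies (2.1) and makes both factors in (2.2) positive. It therefore satisfies (2.2) after a suitable rescaling. Hence $\nabla f^T(d+\varepsilon d^0)\ge0$, and we let $\varepsilon\downarrow0$. ∎

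The next lemma is a version of the equivalence between calmness and exact penalization [11].

**Lemma 2.2.** The penalty is exact at $s^*$ if and only if there is $C\ge0$ such that

$$
f(s)\ge f^*-C\tau^2\quad\text{for all }(s,\tau)\text{ near }(s^*,0)\text{ with }s\in S_\tau. \tag{2.3}
$$

*Proof.* On $X_1$ we have $\theta_c=f+c\rho$, where

$$
\rho=\sum_j\big(|\phi(y_j,w_j,\mu)|+|w_j-G_j(s)|\big)+e^\mu-1\ \ge\ \tau^2 .
$$

For $j\notin I_0$ we use the identity

$$
\phi(y_j,G_j,\tau^2)=\frac{2(y_jG_j-\tau^2)}{y_j+G_j+\sqrt{y_j^2+G_j^2+2\tau^2}}. \tag{2.4}
$$

Near $(s^*,0)$, the denominator lies between two positive constants. So does the factor of $y_jG_j$ other than $h_j$.

If $s\in S_\tau$, then (2.4) shows that $(s,G(s),\tau^2)\in X_1$ and that $\rho=O(\tau^2)$ there. Thus exactness implies (2.3).

Conversely, let $(z,\mu)\in X_1$ be near $(z^*,0)$. Since $\phi$ is 2-Lipschitz in its second argument, $|\phi(y_j,G_j(s),\tau^2)|\le2\rho$ for all $j$. By (2.4), $h(s)=O(\rho)$. Lemma 2.1(1) now gives $s'\in S_\tau$ with $\|s'-s\|=O(\rho)$. Applying (2.3) at $s'$ yields $f(s)\ge f^*-C'\rho$ for a fixed $C'$. Any $c>C'$ is therefore exact. ∎

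## 3. Local Exactness

In this section, we characterize exactness by conditions at the point $s^*$. A direction $d$ is *critical* if $d\in K_0$ and $\nabla f^Td=0$. For such $d$, put

$$
q(d)=\tfrac12F''(s^*)[d,d],\qquad\eta(d)=\tfrac12d^T\nabla^2f(s^*)d,
$$

$$
\omega(d)=\eta(d)+\inf\{\nabla f^Tu\mid \tau\ge0,\ \Psi_d(Au+q(d),\tau)\in Q_d\}. \tag{3.1}
$$

This is a parabolic second-order quantity in the sense of [12]. Applied to the variables $(s,\tau)$, that theory would also involve directions along which $\tau$ grows to first order, and one value of $c$ would have to serve for all of them. We show that no condition on those directions is needed beyond central stationarity.

**Lemma 3.1.** If the penalty is exact at $s^*$, then $s^*$ is centrally stationary and $\omega(d)\ge0$ for every critical $d$.

*Proof.* Let $d\in K_1$ and $t\downarrow0$. Then $\Psi(F(s^*+td),t)$ lies within $O(t^2)$ of $Q$. By Lemma 2.1(1), $S_t$ contains a point $s^*+td+O(t^2)$. Substituting it in (2.3) gives $\nabla f^Td\ge0$.

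Now let $d$ be critical, and let $(u,\tau)$ be admissible in (3.1). By homogeneity,

$$
\Psi\big(F(s^*+td+t^2u),t^2\tau\big)=t\,\Psi(Ad,0)+t^2\,\Psi_d(Au+q(d),\tau)+o(t^2).
$$

The sum of the first two terms belongs to $Q$ for small $t$. Hence $S_{t^2\tau}$ contains a point $s^*+td+t^2u+o(t^2)$. At this point, (2.3) reads

$$
t^2\big(\nabla f^Tu+\eta(d)\big)+o(t^2)\ge-Ct^4\tau^2 .
$$

Dividing by $t^2$ and passing to the limit proves $\omega(d)\ge0$. ∎

**Lemma 3.2.** Let $d$ be critical with $\omega(d)\ge\gamma>0$. Suppose that $r_k,t_k>0$, $\tau_k\ge0$, and

$$
u^k/r_k\to d,\quad t_k=o(r_k),\quad\tau_k=O(t_k),\quad q^k\to q(d),\quad\eta_k\to\eta(d).
$$

If $\Psi(Au^k+t_kq^k,\tau_k)\in Q$ for all $k$, then $\nabla f^Tu^k+t_k\eta_k\ge\gamma t_k-o(t_k)$.

*Proof.* Consider a pair $j\in I_0$ in which $\Psi_d$ differs from $\Psi$. One entry of this pair in $Au^k+t_kq^k$ is asymptotic to a positive multiple of $r_k$. By (1.2), the other entry is $O(\tau_k^2/r_k)=o(t_k)$, and this is the entry selected by $\Psi_d$. All remaining components of $\Psi_d$ and $\Psi$ agree. Since $q^k\to q(d)$, we obtain

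$$
\operatorname{dist}\big(\Psi_d(Au^k+t_kq(d),\tau_k),Q_d\big)=o(t_k).
$$

By Lemma 2.1(2) and homogeneity, there is $\tilde u^k=u^k+o(t_k)$ such that $(\tilde u^k/t_k,\tau_k/t_k)$ is admissible in (3.1). Thus $\nabla f^T\tilde u^k+t_k\eta(d)\ge\gamma t_k$, and the assertion follows. ∎

**Theorem 3.1.** Under H 2.1 and H 2.2, the penalty is exact with quadratic growth at $s^*$ if and only if $s^*$ is centrally stationary and $\omega(d)>0$ for every nonzero critical direction $d$.

*Proof.* For necessity, apply Lemma 3.1 to $f-\gamma\|s-s^*\|^2$. This gives central stationarity and $\omega(d)\ge\gamma\|d\|^2$.

For sufficiency, translate so that $s^*=0$ and $f^*=0$, and suppose that the conclusion fails. Lemma 2.2, applied to $f-\|s\|^2/k$, gives $s^k\in S_{\tau_k}$ with $(s^k,\tau_k)\to0$ and

$$
f(s^k)<r_k^2/k-k\tau_k^2,\qquad r_k=\|s^k\|. \tag{3.2}
$$

In particular, $r_k>0$. Passing to a subsequence, assume $s^k/r_k\to d\neq0$. Taylor expansion gives

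$$
F(s^k)=As^k+r_k^2q^k,\qquad f(s^k)=\nabla f^Ts^k+r_k^2\eta_k,
$$

with $q^k\to q(d)$ and $\eta_k\to\eta(d)$.

By Lemma 2.1(2), $s^k$ lies within $O(r_k^2)$ of $K_{\tau_k}$. Proposition 2.1(1) therefore gives $\nabla f^Ts^k\ge-O(r_k^2)$. Together with (3.2), this yields

$$
\tau_k=o(r_k),\qquad\nabla f^Ts^k=O(r_k^2).
$$

Hence $d$ is critical, and we may fix $0<\gamma\le\omega(d)$. Along a further subsequence, one of the following two cases occurs.

(1) Suppose $\tau_k=O(r_k^2)$. Lemma 3.2 with $u^k=s^k$ and $t_k=r_k^2$ gives $f(s^k)\ge(\gamma-o(1))r_k^2$. This contradicts (3.2).

(2) Suppose $r_k^2=o(\tau_k)$, so that $\tau_k>0$. Define a curve $u_k(t)$ by

$$
u_k(r_k^2)=s^k,\qquad\dot u_k=-(DA)^+Dq^k,\qquad D=\Psi'_v(Au_k+tq^k,\tau_k)\in\mathcal D .
$$

The right-hand side is smooth and bounded uniformly in $k$, so the curve exists for all $t$. Along it, $\Psi(Au_k(t)+tq^k,\tau_k)$ has derivative zero and thus remains in $Q$.

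The Hessian of $\phi(\cdot,\cdot,\tau_k^2)$ has norm at most $1/\tau_k$, and $D\mapsto(DA)^+D$ is smooth near the compact set $\mathcal D$. Hence $\|\ddot u_k\|=O(1/\tau_k)$, uniformly in $t$. The function

$$
\chi_k(t)=\nabla f^Tu_k(t)+t\eta_k
$$

therefore satisfies $|\chi_k''|\le C_0/\tau_k$, with $C_0$ independent of $k$.

Since $u_k(0)\in K_{\tau_k}$, we have $\chi_k(0)\ge0$. Also, $\chi_k(r_k^2)=f(s^k)<r_k^2/k$. So $\chi_k'<1/k$ at some point of $(0,r_k^2)$.

Fix $\varepsilon>0$ with $C_0\varepsilon<\gamma$, and put $t_k=\varepsilon\tau_k$. For large $k$, we have $t_k>r_k^2$ and $\chi_k'\le1/k+C_0\varepsilon$ on $[0,t_k]$. Integrating from $r_k^2$ to $t_k$ gives

$$
\chi_k(t_k)\le(1/k+C_0\varepsilon)\,t_k .
$$

On the other hand, $u_k(t_k)=s^k+O(t_k)$ and $t_k=o(r_k)$. Lemma 3.2 with $u^k=u_k(t_k)$ gives $\chi_k(t_k)\ge(\gamma-o(1))t_k$. This contradicts the choice of $\varepsilon$. ∎

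**Corollary 3.1.** Assume H 2.1, H 2.2 and one of the following:

(a) there is no nonzero critical direction;

(b) $g,G$ are affine and $f$ is convex;

(c) $g,G$ are affine, and for some $\gamma>0$ we have $f(s)\ge f^*+\gamma\|s-s^*\|^2$ at all feasible $s$ near $s^*$.

Then the penalty is exact at $s^*$ if and only if $s^*$ is centrally stationary.

*Proof.* Necessity is Lemma 3.1, and (a) follows from Theorem 3.1. For affine constraints, $S_\tau=s^*+K_\tau$. In case (b), central stationarity therefore gives (2.3) with $C=0$.

In case (c), apply (b) and Lemma 3.1 to the linear objective $\nabla f^Ts$. This shows that the infimum in (3.1) is nonnegative. For a nonzero critical $d$, the point $s^*+td$ is feasible for small $t\ge0$, so $\eta(d)>0$. Theorem 3.1 applies. ∎

Under the stronger condition MPCC-LICQ, which says that $A$ has full row rank, no second-order condition is needed. For related results on the product penalty, see [8].

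**Theorem 3.2.** If H 2.1 holds and $A$ has full row rank, then the penalty is exact at $s^*$ whenever $s^*$ is a local minimizer of (1.1).

*Proof.* Complete $F$ to a $C^2$ coordinate system centered at $s^*$. In these coordinates, the gradient of $f$ is Lipschitz on a ball, with some constant $L$.

Let $s\in S_\tau$ be near $s^*$, with $\tau>0$. Replace each coordinate pair $(a_j,b_j)$, $j\in I_0$, by $(a_j+b_j,0)$ with probability $a_j/(a_j+b_j)$, and by $(0,a_j+b_j)$ otherwise. The resulting random point is feasible and near $s^*$. Its displacement from $s$ has mean zero and mean square $\sum_j2a_jb_j=2|I_0|\tau^2$. Taking expectations in Taylor's inequality gives $f^*\le f(s)+L|I_0|\tau^2$. For $\tau=0$ this holds by local minimality. Now apply Lemma 2.2. ∎

Both of the following examples have $n=1$, $m=2$, $p=0$ and $s^*=0$, and both satisfy H 2.2.

**Example 3.1.** Let $G=(y_1,\ y_2-2x)$ and $f=\pi_0x+\pi_1y_1+\pi_2(y_2-x)$. Then $K_1=\{(t,1,t+\sqrt{1+t^2})\mid t\in\mathbb R\}$. Direct calculation gives the following criteria.

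| Property of the origin | Condition |
|---|---|
| B-stationary | $\pi_2\ge\lvert\pi_0\rvert$ |
| Centrally stationary, equivalently exact | $\pi_2\ge\lvert\pi_0\rvert$ and $\pi_1\ge-\sqrt{\pi_2^2-\pi_0^2}$ |
| Strongly stationary | $\pi_2\ge\lvert\pi_0\rvert$ and $\pi_1\ge0$ |

Thus the three notions are distinct.

**Example 3.2.** Let $G=(y_1,\ y_2+3y_1-x^2)$ and $f=2y_2-x^2$. The feasible points are $(x,0,x^2)$, where $f=x^2$. The origin is thus a minimizer with quadratic growth, and it is strongly stationary because $\nabla f=2\nabla y_2$. However, $(\sqrt{3\tau},\tau,\tau)\in S_\tau$ has objective value $-\tau$, so the penalty is not exact. Hence Corollary 3.1(c) does not extend to nonlinear constraints.

## 4. Computational Complexity

We now study how hard it is to recognize exactness. Given linear forms $\ell_j$ on $\mathbb R^n$ and a vector $\pi\in\mathbb R^m$, consider

$$
\min\ \sum_{j=1}^m\pi_j\big(y_j-\ell_j(x)\big)\quad\text{s.t.}\quad0\le y_j-2\ell_j(x)\perp y_j\ge0\quad(1\le j\le m). \tag{4.1}
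$$

Here $\nabla_yG$ is the identity, so H 2.2 holds. The feasible points are given by $y_j=\ell_j(x)+|\ell_j(x)|$, and their objective value is $\sum_j\pi_j|\ell_j(x)|$. Define

$$
W(x)=\sum_{j=1}^m\pi_j\sqrt{1+\ell_j(x)^2}. \tag{4.2}
$$

**Lemma 4.1.** The penalty for (4.1) is exact at the origin if and only if $W\ge0$ on $\mathbb R^n$. In that case, the origin is a global minimizer of (1.3) for every positive $c\ge4\max_j|\pi_j|$.

*Proof.* The function $t\mapsto\phi(t,t-2\ell_j(x),\mu)$ increases with slope at least $2-\sqrt2>1/2$. It vanishes at $\bar y_j=\ell_j(x)+\sqrt{\ell_j(x)^2+\mu}$. Taking $\mu=1$, we see that central stationarity means $W\ge0$. So this condition is necessary, by Lemma 3.1.

The slope bound also gives

$$
|y_j-\bar y_j|\le2|\phi(y_j,G_j,\mu)|\le2|\phi(y_j,w_j,\mu)|+4|w_j-G_j| .
$$

For the stated $c$, it follows that $\theta_c\ge\sum_j\pi_j\sqrt{\ell_j(x)^2+\mu}$ on $X_1$. For $\mu>0$ this sum equals $\sqrt\mu\,W(x/\sqrt\mu)$. If $W\ge0$, the sum is nonnegative for $\mu>0$, and by continuity also for $\mu=0$. ∎

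It is known that linear equations together with equations $ab=1$ can encode real arithmetic [13]. In (4.1) there are no upper-level constraints with which to impose such equations. Instead, we extract polynomials from ridge functions by finite differences, a device from approximation theory [14]. We then add a positive term of higher order, which turns the local approximation into an exact equivalence of global inequalities.

**Lemma 4.2.** For each integer $r\ge1$, there are rational linear combinations $U,V$ of the functions $\sqrt{1+k^2t^2}$, $1\le k\le r+2$, and constants $\delta,M>0$, such that $U(t)-|t|$ is bounded and, for all $t\in\mathbb R$,

$$
\delta\min\{t^{2r+2},1\}\le U(t)\le Mt^{2r+2},\qquad|V(t)|\le M,\qquad|V(t)-t^{2r}|\le Mt^{2r+2}.
$$

*Proof.* For $i\ge1$, take the divided difference of $u\mapsto\sqrt{1+ut^2}$ at the nodes $1^2,2^2,\dots,(i+1)^2$, and divide it by $\binom{1/2}{i}$. The result $U_i(t)$ is a rational combination of the functions $\sqrt{1+k^2t^2}$, $1\le k\le i+1$. By the mean value theorem for divided differences,

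$$
U_i(t)=t^{2i}(1+\xi t^2)^{1/2-i}\quad\text{for some }\xi=\xi(t)\in[1,(i+1)^2].
$$

Consequently $U_i(t)>0$ for $t\ne0$, $U_i(t)=t^{2i}+O(t^{2i+2})$ as $t\to0$, and $\liminf_{|t|\to\infty}U_i(t)/|t|>0$.

Since $\sqrt{1+k^2t^2}-k|t|$ is bounded, $U_i(t)-\lambda_i|t|$ is bounded for some rational $\lambda_i$, which must be positive. Set

$$
U=U_{r+1}/\lambda_{r+1},\qquad V=U_r-\lambda_rU .
$$

The required estimates hold near zero and near infinity. On the remaining compact set they follow, after adjusting $\delta$ and $M$, from continuity and the positivity of $U$. ∎

For a form $P$, let $\|P\|_1$ denote the sum of the absolute values of its coefficients.

**Theorem 4.1.** Fix $r\ge1$. For each $n$, one can construct in time polynomial in $n$ integer linear forms $\ell_1,\dots,\ell_m$ and a rational affine map $P\mapsto\pi(P)$ with the following properties. For every real form $P$ of degree $2r$ in $n$ variables with $\|P\|_1\le1$:

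(1) the objective of (4.1) with $\pi=\pi(P)$ equals $\|x\|_1$ on the feasible set, so the origin is the unique global minimizer;

(2) the penalty is exact at the origin if and only if $P\ge0$ on $\mathbb R^n$.

*Proof.* Apply to each monomial the polarization identity

$$
x_{i_1}\cdots x_{i_{2r}}=\frac1{2^{2r}(2r)!}\sum_{\sigma\in\{\pm1\}^{2r}}\sigma_1\cdots\sigma_{2r}\Big(\sum_k\sigma_kx_{i_k}\Big)^{2r}.
$$

This writes $P=\sum_\nu P_\nu L_\nu^{2r}$ with $O(n^{2r})$ integer linear forms $L_\nu$ that do not depend on $P$. The numbers $P_\nu$ depend linearly on $P$, and

$$
\sum_\nu|P_\nu|\le1,\qquad|L_\nu(x)|\le2r\|x\|_\infty .
$$

Fix a rational $\varepsilon$ with $0<\varepsilon\le\delta/(M(2r)^{2r+2})$, and put

$$
W(x)=\sum_{i=1}^nU(x_i)+\varepsilon\sum_\nu P_\nu V(L_\nu(x)).
$$

Expanding $U$ and $V$ brings $W$ into the form (4.2), with the linear forms $kx_i$ and $kL_\nu$. This defines the $\ell_j$ and $\pi(P)$. The construction takes polynomial time, because $U$, $V$ and $\varepsilon$ depend only on $r$.

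(1) Since $U(t)-|t|$ and $V$ are bounded,

$$
\sum_j\pi_j|\ell_j(x)|=\lim_{t\to\infty}W(tx)/t=\|x\|_1 .
$$

(2) Let $t=\|x\|_\infty$. If $t\ge1$, then $W(x)\ge\delta-\varepsilon M\ge0$. If $t\le1$, then

$$
W(x)\ge\delta t^{2r+2}+\varepsilon P(x)-\varepsilon M(2rt)^{2r+2}\ge\varepsilon P(x).
$$

Hence $P\ge0$ implies $W\ge0$. Conversely, for fixed $x$ we have $W(\lambda x)=\varepsilon\lambda^{2r}P(x)+O(\lambda^{2r+2})$ as $\lambda\to0$. So $W\ge0$ implies $P\ge0$. Lemma 4.1 completes the proof. ∎

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the truth of existential sentences over the reals. The class of their complements is $\forall\mathbb R$, and it contains coNP. A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. We use two known results.

- Deciding whether an integer polynomial of degree at most 9 takes a negative value is $\exists\mathbb R$-complete [15, Proposition 2.6].
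- The cone of nonnegative ternary sextics is not a spectrahedral shadow [16, Corollary 4.25].

Spectrahedral shadows are closed under affine preimages, finite intersections, convex hulls of finite unions and passage to dual cones (see [16] and the references there).

**Theorem 4.2.** (1) For problems (4.1) with rational data, deciding whether the penalty is exact at the origin is $\forall\mathbb R$-complete. Hardness persists when the objective equals $\|x\|_1$ on the feasible set.

(2) There are integer linear forms $\ell_1,\dots,\ell_m$ in three variables for which the set

$$
\mathcal E=\{\pi\in\mathbb R^m\mid\text{the penalty for (4.1) is exact at the origin}\}
$$

is not a finite union of spectrahedral shadows.

*Proof.* (1) By Lemma 4.1, exactness is equivalent to the universal sentence

$$
\forall x,u:\quad\bigwedge_j\big(u_j\ge0\ \wedge\ u_j^2=1+\ell_j(x)^2\big)\ \Longrightarrow\ \sum_j\pi_ju_j\ge0 .
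$$

For hardness, let $H$ be a nonzero integer polynomial of degree at most 9. The form $P(x_0,x)=x_0^{10}H(x/x_0)$ is nonnegative if and only if $H$ is. Apply Theorem 4.1 with $r=5$ to $P/\|P\|_1$.

(2) Take the forms of Theorem 4.1 with $n=r=3$. By Lemma 4.1, $\mathcal E$ is convex. If it were a finite union of spectrahedral shadows, it would therefore be one itself. The same would then hold for

$$
\{P\mid\|P\|_1\le1,\ \pi(P)\in\mathcal E\}=\{P\mid\|P\|_1\le1,\ P\ge0\},
$$

and for the double dual cone of this set. That cone is the cone of nonnegative ternary sextics, a contradiction. ∎

For the constraints of (4.1), the objectives that make the origin C-, M-, B- or strongly stationary form a finite union of polyhedra. Part (2) rules out every description of that kind for exactness, even with semidefinite multipliers. Likewise, failure of B-stationarity has a short certificate, namely a rational descent direction on one polyhedral branch. By part (1), failure of exactness is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

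## 5. Conclusion

The use of one smoothing variable for all complementarity pairs gives problem (1.3) its own stationarity condition. Under H 2.1 and H 2.2, central stationarity together with $\omega\ge0$ is necessary for exactness. The same conditions, with strict inequality on nonzero critical directions, characterize exactness with quadratic growth. Under MPCC-LICQ, the penalty is exact at every local minimizer. Without MPCC-LICQ, recognizing exactness is $\forall\mathbb R$-complete already for the linear problems (4.1). These results concern the penalty problem itself. The behavior of the iterates of the algorithm in [4] near degenerate points is not analyzed here.
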